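# The Volume of the Glyph Extracted by Low-Rank and Sparse Splitting on Fine Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**
The low-rank splitting model writes a sampled surface $D$ as the sum of a background $B$ and a glyph $G$ by minimizing $\|B\|_*+\frac{\mu}{q}\|G\|_q^q$. We ask how much of a fixed surface is assigned to $G$ when the $n\times n$ sampling grid is refined. For $q=1$ and every bounded surface of bounded variation, we show that $\mu\|G\|_1/n$ converges whenever $n\mu\to\infty$ and $\mu\to0$. The limit is the same throughout this range and is determined by the jumps of the surface across curves that are oblique to the grid. When such jumps are present, the parameter rule $\mu=c\|D\|_*/\|D\|_1$ proposed with the model gives $\|G\|_1/\|D\|_1\sim1/(c\log n)$, whatever the glyph. For $0<q<1$ and piecewise Lipschitz surfaces, we prove the corresponding limit for global minimizers in logarithmic mean over $\mu$. An example with $q=1$ shows that a fixed fraction of the extracted volume can lie in a flat region away from all edges.

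**Keywords** Glyph extraction · Robust principal component analysis · Nuclear norm · Regularization parameter · Continuum limit

**Mathematics Subject Classification** 65F22 · 65K10 · 47B06

## 1 Introduction

Let $f$ be the height of an engraved surface over the square $Q=(0,1)^2$, and let $D\in\mathbb R^{n\times n}$ hold its samples on a uniform grid. Azzarelli, Buccini, El Hachimi, and Reichel [2] isolate the engraving with the Low-Rank Splitting (LRS) model

$$\min_{B+G=D}\ \|B\|_*+\frac{\mu}{q}\|G\|_q^q,\qquad 0<q\le1, \tag{1}$$

where $\|\cdot\|_*$ is the nuclear norm and $\|G\|_q^q=\sum_{i,j}|G_{i,j}|^q$. On empirical grounds they suggest the parameter

$$\mu=c\,q\,\frac{\|D\|_*}{\|D\|_q^q} \tag{2}$$

with $2\le c\le10$.

An engraving has a fixed physical size, while $n$ depends on the instrument. It is therefore natural to ask how much of the surface the model extracts when the same object is sampled more and more finely. For $\mu<1/n$ and $q=1$ the solution is $G=D$, and for $\mu>1$ it is $G=0$. We determine the extracted volume $\|G\|_1/n^2$ asymptotically between these two scales.

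Let $f$ be bounded and of bounded variation, and let the samples approximate $f$ with $L^1$-error $O(1/n)$. Our main result, Theorem 1, states that for $q=1$ all solutions of (1) satisfy

$$\frac{\mu\|G\|_1}{n}\to\kappa(f)\qquad\text{if } n\mu\to\infty\text{ and }\mu\to0. \tag{3}$$

Here $\kappa(f)=\lim_k k\sigma_k(f)$, where the $\sigma_k(f)$ are the singular values of the integral operator with kernel $f$. This constant depends only on the oblique jumps of $f$, that is, on the walls of the incisions that are not parallel to the grid. We complement (3) in three ways:

- If $q=1$ and $f$ has an oblique jump, then the rule (2) gives $\|G\|_1/\|D\|_1\sim1/(c\log n)$. The surface has dropped out of this formula, and the extracted volume tends to zero.
- If $0<q<1$ and $f$ is piecewise Lipschitz, then for global minimizers $\mu\|G\|_q^q/(qn)$ tends to the same constant in logarithmic mean over $\mu$.
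- For $q=1$ and a certain engraving of three triangles, a fixed fraction of the volume in (3) lies in a square where nothing is engraved.

For $q=1$, problem (1) is robust principal component analysis, whose theory centers on exact recovery and its stability. Candès et al. [5] treat random supports with $\mu=n^{-1/2}$, a value covered by (3). Chandrasekaran et al. [7] and Hsu et al. [9] allow deterministic supports. For a glyph of fixed area their conditions require $\mu=O(1/n)$, so they do not apply in our range. Leibovich et al. [11] compare the nuclear and $\ell_1$-norms of sloped traces in radar data to estimate a usable interval for $\mu$. We know of no earlier asymptotic formula for the sparse component of a fixed surface in the range (3).

Singular values of integral operators with nonsmooth kernels are a classical subject; see [4, 10]. The existence of $\kappa(f)$ is only a tool here. We include a proof and claim no novelty for it. It gives the leading term of the minimum in (1), which is of order $n\log(n\mu)$. To obtain (3) we need the increments of the minimum with error $o(n)$, although no formula for the minimizers is available.

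We get this accuracy by solving a regularized dual problem with a contraction that alternately clips entries and singular values. Both operations preserve a class of kernels concentrated along curves. The class is modeled on generalized locally Toeplitz sequences [8], from which we also take the approximation by terms of small rank and small norm. Studying a convex program through an iteration that can be followed in the limit is an idea used by Bayati and Montanari [3]. Reading the $L^1$-term off the slope of the optimal value is familiar from total variation models [6].

Section 2 introduces the continuous setting and the dual problem. The class of kernels is studied in Sect. 3, and (3) is proved in Sect. 4. Section 5 establishes the three statements listed above, and Sect. 6 contains closing comments.

## 2 The Continuous Setting

This section fixes the assumptions and replaces (1), for $q=1$, by a problem that does not depend on the grid.

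### 2.1 Surfaces and Their Samples

Functions on $Q$ are extended by zero. We identify a real kernel $X\in L^2(\mathbb R^2)$ with its integral operator, and write $\|X\|$, $\|X\|_*$, and $\sigma_k(X)$ for its operator norm, nuclear norm, and singular values. The $L^p$-norm of the kernel is $\|X\|_p$, so that $\|X\|_2^2=\sum_k\sigma_k(X)^2$. The *polar factor* of $X$ is obtained by replacing its nonzero singular values by one. The letter $C$ denotes constants that are independent of the parameters $n,m,k,\lambda,M,\varepsilon$ used below.

Let $d,b,g$ be the step functions on the uniform $n\times n$ grid of $Q$ whose values are the entries of $D,B,G$. Then $\|B\|_*=n\|b\|_*$ and $\|G\|_q^q=n^2\|g\|_q^q$.

**Assumption 1** The surface $f$ belongs to $BV(Q)\cap L^\infty(Q)$, and its samples satisfy $\|d\|_\infty\le C$ and $\|d-f\|_1\le C/n$.

Let $P_m$ be the orthogonal projector onto the step functions on $m$ equal subintervals of $(0,1)$, and put $f_m=P_mfP_m$. The kernel $P_mYP_m$ consists of the cell averages of $Y$. Hence

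$$\|P_mYP_m\|_\infty\le\min\{m\|Y\|,\|Y\|_\infty\},\qquad\|P_mYP_m\|_2^2\le m\|Y\|^2. \tag{4}$$

The Poincaré inequality on each cell and the boundedness of $f$ give

$$\|f-f_m\|_1\le C/m,\qquad\|f-f_m\|_2^2\le C/m. \tag{5}$$

In particular, cell averages are admissible samples. We also use the standard inequalities

$$\Big|\sum_{k\le m}\sigma_k(X)-\sum_{k\le m}\sigma_k(X')\Big|\le\sqrt m\,\|X-X'\|_2, \tag{6}$$

$$k\,\sigma_{2k}(X)^2\le\|X-R\|_2^2\qquad\text{if }\operatorname{rank}R\le k. \tag{7}$$

By (5) and (7), $\sigma_k(f)\le C/k$.

The jump set of $f$ is covered, up to a set of length zero, by countably many $C^1$ curves [1, Theorem 3.78]. For almost every $x$, the row $f(x,\cdot)$ has bounded variation and jumps exactly where it meets this set. Its variation is an integrable function of $x$ [1, Theorems 3.103 and 3.108]. The same holds for the columns.

**Definition 1** The surface $f$ *has an oblique jump* if the points of its jump set at which the tangent is parallel to neither axis form a set of positive length.

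### 2.2 The Dual Problem

Let $v_n(\mu)$ be the minimum in (1) for $q=1$. By duality,

$$v_n(\mu)=\max\{\langle Y,D\rangle:\ \|Y\|\le1,\ |Y_{i,j}|\le\mu\}.$$

Its continuous counterpart is the nondecreasing concave function

$$W(\lambda)=\sup\{\langle Y,f\rangle:\ Y\in L^2(\mathbb R^2),\ \|Y\|\le1,\ \|Y\|_\infty\le\lambda\}.$$

If $f$ is replaced by $d$, then by (4) we may restrict to $Y=P_nYP_n$, and the supremum for $\lambda=n\mu$ equals $v_n(\mu)/n$. Therefore

$$|v_n(\mu)/n-W(n\mu)|\le n\mu\|d-f\|_1\le C\mu. \tag{8}$$

For integers $1\le m\le\lambda$ we have

$$\|f_m\|_*\le W(\lambda)\le\|f_m\|_*+C\lambda/m. \tag{9}$$

Indeed, the polar factor of $f_m$ is feasible by (4), and the upper bound follows from (5). The choice $m=\lfloor\lambda/2\rfloor$ shows that $W(\lambda)-W(\lambda/2)\le C$ for $\lambda\ge2$. By concavity,

$$W((1+1/M)\lambda)\le W(\lambda)+C/M,\qquad\lambda\ge2,\ M\ge1. \tag{10}$$

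## 3 Kernels Concentrated Along Curves

The two constraints of the dual problem give rise to two clipping operations. Let $\chi(t)=\max\{-1,\min\{t,1\}\}$. We define $K_\lambda Y=\lambda\chi(Y/\lambda)$ pointwise, and we let $\Pi Y$ be the operator obtained by applying $\chi$ to the singular values of $Y$. These are the metric projections in $L^2$ onto $\{\|Y\|_\infty\le\lambda\}$ and $\{\|Y\|\le1\}$. Both are therefore Lipschitz continuous with constant one.

For a family $X=(X_\lambda)_{\lambda>0}$ in $L^2(\mathbb R^2)$, put

$$|X|_\circ=\limsup_{\lambda\to\infty}\lambda^{-1/2}\|X_\lambda\|_2,$$

and write $X\approx X'$ if $|X-X'|_\circ=0$. Operations on families act for each $\lambda$ separately; for instance, $(KX)_\lambda=K_\lambda X_\lambda$. Let $\Phi$ be the group of $C^1$ diffeomorphisms $\varphi$ of $\mathbb R$ for which $\varphi'$ and $1/\varphi'$ are bounded.

**Definition 2** For $z\in L^2(\mathbb R^2)$ and $\varphi\in\Phi$, the *band* $[z,\varphi]$ is the family

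$$[z,\varphi]_\lambda(x,y)=\lambda\,z\big(x,\lambda(y-\varphi(x))\big).$$

We denote by $\mathcal A$ the linear space of families that can be approximated arbitrarily well, with respect to $|\cdot|_\circ$, by finite sums of bands.

**Lemma 1** *If $X\in\mathcal A$, then $\lambda^{-1}\|X_\lambda\|_2^2$ has a finite limit, and $KX$ and $\Pi X$ belong to $\mathcal A$.*

*Proof* We have $|[z,\varphi]|_\circ=\|z\|_2$. By density and Lipschitz continuity, it suffices to consider a finite sum $X=\sum_a[z_a,\varphi_a]$ whose profiles $z_a$ are continuous with compact support. For two such bands, dominated convergence gives

$$\lambda^{-1}\langle[z,\varphi]_\lambda,[w,\psi]_\lambda\rangle=\iint z(x,t)\,w\big(x,t+\lambda(\varphi(x)-\psi(x))\big)\,dt\,dx\to\int_{\{\varphi=\psi\}}\int zw\,dt\,dx.$$

This proves the first statement.

For each $x$, group the indices $a$ according to the value $\varphi_a(x)$. Let $\tilde z_a(x,\cdot)$ be the sum of the profiles in the group of $a$ if $a$ is its smallest index, and zero otherwise. Then $X=\sum_a[\tilde z_a,\varphi_a]$, and the $\tilde z_a$ are bounded with compact support. Two of the new bands overlap in row $x$ only if $0<|\varphi_a(x)-\varphi_{a'}(x)|\le C/\lambda$. The rows with an overlap have measure $o(1)$, and each has squared norm $O(\lambda)$. Hence $KX\approx\sum_a[\chi\circ\tilde z_a,\varphi_a]$.

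Next, transposes and products of bands with continuous compactly supported profiles satisfy $[z,\varphi]^T\approx[z^\flat,\varphi^{-1}]$ and $[z,\varphi][w,\psi]\approx[z^\sharp,\psi\circ\varphi]$, where

$$z^\flat(x,t)=z\big(\varphi^{-1}(x),-\varphi'(\varphi^{-1}(x))\,t\big),\qquad z^\sharp(x,t)=\int z(x,s)\,w\big(\varphi(x),t-\psi'(\varphi(x))s\big)\,ds.$$

To see this, divide the kernels by $\lambda$ and substitute $y=\varphi^{-1}(x)+t/\lambda$ and $y=\psi(\varphi(x))+t/\lambda$, respectively. For $\lambda\ge1$, the resulting functions of $(x,t)$ are uniformly bounded and supported in a fixed compact set. They converge pointwise to $z^\flat$ and $z^\sharp$, which are again continuous with compact support.

By the Schur test, the operator norm of each of these bands is bounded uniformly in $\lambda$. Induction now gives $X(X^TX)^j\in\mathcal A$ for all $j\ge0$. Finally, $\Pi X=X\omega(X^TX)$ with $\omega(u)=\min\{1,u^{-1/2}\}$. Uniform approximation of $\omega$ by polynomials shows that $\Pi X\in\mathcal A$. □

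The data enter through the family $F_\lambda=\lambda f$, which is too large to lie in $\mathcal A$. We approximate it with respect to the weaker quantity $\delta(X)=|\Pi X|_\circ$. The Eckart–Young theorem gives

$$\|\Pi Y\|_2^2=\sum_k\min\{1,\sigma_k(Y)^2\}=\min_R\big\{\operatorname{rank}R+\|Y-R\|_2^2\big\}. \tag{11}$$

It follows that $\delta(X+X')\le\delta(X)+\delta(X')$.

**Lemma 2** *For $Y,Y'\in L^2(\mathbb R^2)$ and $M\ge1$,*

$$\|\Pi Y-\Pi Y'\|_2^2\le256M^4\|\Pi(Y-Y')\|_2^2+4\,\#\{k:\sigma_k(Y)>M\}.$$

*Proof* Let $H=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$, and define $H'$ in the same way. Choose orthonormal eigenbases $(e_j)$ and $(e'_l)$ with eigenvalues $s_j$ and $t_l$. For every bounded function $\theta$,

$$\|\theta(H)-\theta(H')\|_2^2=\sum_{j,l}|\theta(s_j)-\theta(t_l)|^2|\langle e_j,e_l'\rangle|^2.$$

Let $r(t)=(t-\mathrm i)^{-1}$. If $|s|\le M$, then

$$|\chi(s)-\chi(t)|\le\min\{2,|s-t|\}\le(M+1)(M+3)|r(s)-r(t)|\le8M^2|r(s)-r(t)|.$$

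For $|s|>M$ we use the bound $2$. Summation yields

$$2\|\Pi Y-\Pi Y'\|_2^2\le64M^4\|r(H)-r(H')\|_2^2+8\,\#\{k:\sigma_k(Y)>M\}.$$

The $k$th singular value of $r(H)-r(H')=r(H)(H'-H)r(H')$ is at most $\min\{2,\sigma_k(H-H')\}$. Hence $\|r(H)-r(H')\|_2^2\le8\|\Pi(Y-Y')\|_2^2$, and the lemma follows. □

**Lemma 3** *Let $f\in BV(Q)\cap L^\infty(Q)$. Then $\inf_{Z\in\mathcal A}\delta(F-Z)=0$. If $f$ has no oblique jump, then $\delta(F)=0$.*

*Proof* By Sard's theorem, the jump points with tangent parallel to the $y$-axis lie in a null set of rows. We divide the remaining jump points according to whether the slope vanishes, and exhaust them by disjoint compact pieces of graphs. This gives compact sets $J_a\subset(0,1)$ and $C^1$ functions $\varphi_a$, $a=1,2,\dots$, with the following properties:

- The graphs of the $\varphi_a|_{J_a}$ are disjoint subsets of $Q$.
- For almost every $x$, the row $f(x,\cdot)$ jumps exactly at the points $\varphi_a(x)$ with $x\in J_a$.
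- For each $a$, either $\varphi_a'=0$ on $J_a$ or $\varphi_a\in\Phi$.

The surface has an oblique jump precisely when some $J_a$ with $\varphi_a\in\Phi$ has positive measure. Let $h_a(x)$ be the jump of $f(x,\cdot)$ at $\varphi_a(x)$ for $x\in J_a$, and zero otherwise. Since $f$ is bounded, $\sum_a\int h_a^2<\infty$. Put $f^{(a)}(x,y)=h_a(x)\mathbf 1_{\{\varphi_a(x)<y<1\}}$.

Consider first the remainder $u=f-\sum_{a\le p}f^{(a)}$, and let $\nu_x$ be the variation measure of $u(x,\cdot)$ on $(0,1)$. If $I$ runs over the $m$ open grid intervals, then

$$m\int_0^1|u-uP_m|^2\,dy\le\min\Big\{\sum_I\nu_x(I)^2,\ 2\|u\|_\infty\nu_x((0,1))\Big\}. \tag{12}$$

The sum is at most $(\nu_x\otimes\nu_x)\{|y-y'|\le1/m\}$, which decreases to $\sum_{a>p}h_a(x)^2$. The second bound is integrable in $x$. By Fatou's lemma,

$$\limsup_{m\to\infty}m\|u-uP_m\|_2^2\le\eta_p:=\sum_{a>p}\int h_a^2.$$

Using (11) with $R=\lambda uP_m$ and $m=\lceil\beta\lambda\rceil$, we obtain $\delta(\lambda u)^2\le\beta+\eta_p/\beta$ for every $\beta>0$. Thus $\delta(\lambda u)\to0$ as $p\to\infty$. It remains to treat a single $f^{(a)}$.

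Suppose that $\varphi_a'=0$ on $J_a$. Then $\varphi_a(J_a)$ is a compact null set, so it meets only $o(m)$ closed grid intervals. The rows of $f^{(a)}P_m$ are spanned by the functions $\mathbf 1_{(t,1)}$, where $t$ is an endpoint of such an interval. Hence $f^{(a)}P_m$ has rank $o(m)$. Moreover, $\|f^{(a)}-f^{(a)}P_m\|_2^2\le C/m$. Taking $m=\lceil M\lambda\rceil$ and letting $M\to\infty$, we find that $\delta(\lambda f^{(a)})=0$.

Suppose that $\varphi_a\in\Phi$, and let $z(x,t)=h_a(x)(1-\varepsilon t)\mathbf 1_{(0,1/\varepsilon)}(t)$. For large $\lambda$ we have $\lambda f^{(a)}-[z,\varphi_a]_\lambda=\lambda w$, where

$$w(x,y)=h_a(x)\min\{1,\varepsilon\lambda(y-\varphi_a(x))_+\}\,\mathbf 1_Q(x,y).$$

Since $\int_Q|\partial_yw|^2\le C\varepsilon\lambda$, we have $\|w-wP_m\|_2^2\le C\varepsilon\lambda/m^2$. The choice $m=\lceil\varepsilon^{1/3}\lambda\rceil$ in (11) gives $\delta(\lambda w)^2\le C\varepsilon^{1/3}$. Both statements now follow from the subadditivity of $\delta$. □

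**Lemma 4** *If $X\in\mathcal A$ and $0<c\le1$, then $\Pi(cF+X)\in\mathcal A$.*

*Proof* We have $\sigma_k(f)\le C/k$ and $\|X_\lambda\|_2^2=O(\lambda)$. For large $\lambda$, the operator $cF_\lambda+X_\lambda$ therefore has at most $C\lambda/M$ singular values above $M\ge1$. For $Z\in\mathcal A$, Lemma 2 gives

$$|\Pi(cF+X)-\Pi(cZ+X)|_\circ^2\le256M^4\delta(F-Z)^2+C/M.$$

By Lemma 1, $\Pi(cZ+X)\in\mathcal A$. Choose first $M$ large and then $Z$ by Lemma 3. □

These lemmas also provide the constant in (3).

**Proposition 1** *Under Assumption 1, the following statements hold.*

*(i) The finite limit $\kappa=\kappa(f)=\lim_kk\sigma_k(f)$ exists, and*

$$\|f_m\|_*=(\kappa+o(1))\log m,\qquad\|D\|_*=(\kappa+o(1))\,n\log n,\qquad W(\lambda)=(\kappa+o(1))\log\lambda.$$

*(ii) If $\tilde f\in BV(Q)\cap L^\infty(Q)$ has no oblique jump, then $\kappa(f+\tilde f)=\kappa(f)$.*

*(iii) We have $\kappa(f)>0$ if and only if $f$ has an oblique jump.*

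*Proof* (i) By Lemmas 4 and 1, $\lambda^{-1}\|\Pi(\lambda f)\|_2^2$ converges. Denote the limit $\delta(F)^2$ by $2\kappa$. With $u=\lambda^{-2}$, this says that

$$S(u):=\sum_k\min\{u,\sigma_k(f)^2\}=(2\kappa+o(1))\sqrt u\qquad(u\to0).$$

Let $N(u)=\#\{k:\sigma_k(f)^2>u\}$. Concavity gives $S(cu)-S(u)\le(c-1)uN(u)$ for all $c>0$. Divide by $\sqrt u$, let $u\to0$, and then let $c\to1$ from either side. We obtain $\sqrt u\,N(u)\to\kappa$, which is equivalent to $k\sigma_k(f)\to\kappa$. The three formulas follow from (5), (6), Assumption 1, and (9).

(ii) This follows from $2\kappa=\delta(F)^2$, Lemma 3, and subadditivity.

(iii) One implication is contained in Lemma 3. For the other, assume that $\delta(F)=0$, and let $\varphi_a\in\Phi$ and $h_a$ be as in the proof of that lemma. Put

$$U_\lambda(x,y)=\lambda\big(f(x,y+1/\lambda)-f(x,y)\big).$$

This is the product of $F_\lambda$ and an operator of norm at most two, so $\|\Pi U_\lambda\|_2^2=o(\lambda)$. Since $f$ is bounded and of bounded variation, $\|U_\lambda\|_2^2=O(\lambda)$. Thus $U_\lambda-\Pi U_\lambda$ has rank $o(\lambda)$ and, by the Cauchy–Schwarz inequality, nuclear norm $o(\lambda)$.

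The band $Y=[h_a(x)\mathbf 1_{(-1,0)}(t),\varphi_a]$ satisfies $\|Y_\lambda\|=O(1)$ and $\|Y_\lambda\|_2^2=O(\lambda)$. Hence $\langle Y_\lambda,U_\lambda\rangle=o(\lambda)$. On the other hand, $\lambda^{-1}\langle Y_\lambda,U_\lambda\rangle\to\int h_a^2$ by dominated convergence. So $J_a$ is a null set, and $f$ has no oblique jump. □

## 4 Convergence of the Extracted Volume

Throughout this section, $q=1$ and Assumption 1 holds. For $0<\varepsilon\le1$, we replace the pointwise constraint in the dual problem by a penalty and add a quadratic term:

$$\Psi(Y,\lambda)=\langle Y,f\rangle-\frac{\varepsilon}{2\lambda}\|Y\|_2^2-\frac1{2\varepsilon\lambda}\|Y-K_\lambda Y\|_2^2,\qquad W_\varepsilon(\lambda)=\max_{Y\in L^2,\ \|Y\|\le1}\Psi(Y,\lambda).$$

The objective is continuous and strongly concave in $Y$, so there is a unique maximizer $Y_\lambda$. Although $W$ may be unbounded, the regularization error is uniformly small.

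**Lemma 5** *For all $\lambda\ge2$, we have $|W_\varepsilon(\lambda)-W(\lambda)|\le C\varepsilon^{1/7}$.*

*Proof* Let $m=\lfloor\lambda\rfloor$, and let $M\ge1$ be an integer. If $Y$ is feasible for $W(\lambda)$, then so is $Y'=P_{Mm}YP_{Mm}$. By (4) and (5), $\|Y'\|_2^2\le M\lambda$ and $\langle Y',f\rangle\ge\langle Y,f\rangle-C/M$. Therefore

$$W_\varepsilon(\lambda)\ge W(\lambda)-C/M-\varepsilon M/2. \tag{13}$$

For the opposite bound, let $Y=Y_\lambda$ and $s=\lambda^{-1/2}\|Y-K_\lambda Y\|_2$. Writing $Y=K_\lambda Y+(Y-K_\lambda Y)$ and using (5), we get

$$|\langle Y,f-f_{Mm}\rangle|\le C/M+Cs/\sqrt M. \tag{14}$$

With $M=1$, the bounds (13), (14), and (9) give

$$W(\lambda)-C\le W_\varepsilon(\lambda)\le W(\lambda)+C+Cs-\frac{s^2}{2\varepsilon}.$$

Hence $s^2\le C\varepsilon$.

We now remove the large values of $Y$ by averaging. Call a cell of the $Mm\times Mm$ grid *bad* if the mean of $Y$ over it exceeds $(1+1/M)\lambda$ in absolute value. Each bad cell contributes at least $(\lambda/M)^2(Mm)^{-2}\ge M^{-4}$ to $\|Y-K_\lambda Y\|_2^2$. The number $p$ of bad cells therefore satisfies $p\le C\varepsilon M^4\lambda$.

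Among the $m$ equal subintervals of $(0,1)$, leave undivided those that contain the projection of a bad cell onto either axis. There are at most $2p$ of them. Divide each of the others into $M$ equal parts, and let $P$ be the projector onto the step functions of the resulting partition.

On a product of two undivided intervals, $|PYP|\le m\le\lambda$ by (4). Every other product of intervals of the partition is a union of cells that are not bad. Thus $PYP$ is feasible for $W((1+1/M)\lambda)$, and (10) yields

$$\langle Y,PfP\rangle\le W(\lambda)+C/M. \tag{15}$$

The operator $f_{Mm}-PfP=(P_{Mm}-P)fP_{Mm}+Pf(P_{Mm}-P)$ has rank at most $4pM$. Since the partitions are nested, its $L^2$-norm is at most $\|f-f_m\|_2\le C\lambda^{-1/2}$. Consequently,

$$\langle Y,f_{Mm}-PfP\rangle\le\|f_{Mm}-PfP\|_*\le C\sqrt{\varepsilon M^5}. \tag{16}$$

Adding (14)–(16), we obtain

$$W_\varepsilon(\lambda)\le\langle Y,f\rangle\le W(\lambda)+C/M+C\sqrt{\varepsilon M^5}.$$

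Take $M=\lceil\varepsilon^{-1/7}\rceil$ here and in (13). □

**Lemma 6** *For fixed $\varepsilon$, the family $Y=(Y_\lambda)$ of maximizers belongs to $\mathcal A$.*

*Proof* The maximizer satisfies $Y_\lambda=\Pi(Y_\lambda+\tau\nabla_Y\Psi(Y_\lambda,\lambda))$ for every $\tau>0$, where

$$\nabla_Y\Psi=f-\frac\varepsilon\lambda Y-\frac1{\varepsilon\lambda}(Y-K_\lambda Y).$$

Let $\rho=1/(1+\varepsilon^2)$ and $\tau=\rho\varepsilon\lambda$. Then $Y$ is a fixed point of the iteration

$$Y^{(j+1)}=\Pi\big(\rho\varepsilon F+\rho KY^{(j)}\big),\qquad Y^{(0)}=0.$$

By Lemmas 1 and 4, every $Y^{(j)}$ belongs to $\mathcal A$. For each $\lambda$, the iteration is a contraction in $L^2$ with the same factor $\rho<1$. Hence

$$|Y-Y^{(j)}|_\circ\le\frac{\rho^j}{1-\rho}\,|Y^{(1)}|_\circ\to0\qquad(j\to\infty).\qquad\square$$

**Proposition 2** *For every $c>0$, we have $W(c\lambda)-W(\lambda)\to\kappa(f)\log c$ as $\lambda\to\infty$.*

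*Proof* The functions $y^2/\lambda$ and $(|y|-\lambda)_+^2/\lambda$ are perspectives of convex functions. So $\Psi$ is jointly concave, and $W_\varepsilon$ is concave. The differentiable function $\Psi(Y_\lambda,\cdot)$ lies below $W_\varepsilon$ and touches it at $\lambda$. Therefore $W_\varepsilon$ is differentiable at $\lambda$ with the same derivative. The identity

$$(|y|-\lambda)_+^2+2\lambda(|y|-\lambda)_+=y^2-\min\{y^2,\lambda^2\}$$

then gives

$$\lambda W_\varepsilon'(\lambda)=\frac{(1+\varepsilon^2)\|Y_\lambda\|_2^2-\|K_\lambda Y_\lambda\|_2^2}{2\varepsilon\lambda}.$$

By Lemmas 6 and 1, the right-hand side converges to some number $\kappa_\varepsilon$. Integration shows that

$$W_\varepsilon(c\lambda)-W_\varepsilon(\lambda)\to\kappa_\varepsilon\log c,\qquad W_\varepsilon(\lambda)/\log\lambda\to\kappa_\varepsilon.$$

The second limit, Lemma 5, and Proposition 1(i) force $\kappa_\varepsilon=\kappa(f)$. The first limit and Lemma 5 now give

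$$\limsup_{\lambda\to\infty}|W(c\lambda)-W(\lambda)-\kappa(f)\log c|\le C\varepsilon^{1/7},$$

and $\varepsilon$ is arbitrary. □

This brings us to the main result.

**Theorem 1** *Let Assumption 1 hold, let $q=1$, and let $\mu=\mu_n$ satisfy $n\mu\to\infty$ and $\mu\to0$. For each $n$, let $D=B+G$ be a solution of (1) or, more generally, a splitting with $\|B\|_*+\mu\|G\|_1\le v_n(\mu)+o(n)$. Then*

$$\lim_{n\to\infty}\frac{\mu\|G\|_1}{n}=\kappa(f).$$

*Proof* Fix $c>0$. Using the same splitting for the parameter $c\mu$, we find

$$v_n(c\mu)\le\|B\|_*+c\mu\|G\|_1\le v_n(\mu)+(c-1)\mu\|G\|_1+o(n).$$

By (8) and Proposition 2,

$$(c-1)\frac{\mu\|G\|_1}n\ge\kappa(f)\log c-o(1).$$

For $c>1$, the lower limit of $\mu\|G\|_1/n$ is thus at least $\kappa(f)\log c/(c-1)$. For $c<1$, its upper limit is at most this quantity. Let $c\to1$. □

**Remark 1** The computations in [2] replace $|G_{i,j}|$ by $(G_{i,j}^2+\varepsilon_0^2)^{1/2}$. This changes the objective by at most $\mu n^2\varepsilon_0$. Theorem 1 therefore also holds for the solutions of the smoothed problem with $q=1$, provided that $n\mu\varepsilon_0\to0$.

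**Remark 2** The Volterra kernel $T=\mathbf 1_{\{y<x\}}$ on $Q$ has $\sigma_k(T)=1/(\pi(k-\frac12))$. Consider a right triangle with legs of lengths $a_1,a_2$ parallel to the axes, carved to depth $h$ into any Lipschitz background. Scaling and Proposition 1(ii) give $\kappa=h\sqrt{a_1a_2}/\pi$. In the range of Theorem 1, the extracted volume is therefore asymptotic to $h\sqrt{a_1a_2}/(\pi n\mu)$, whereas the carved volume is $ha_1a_2/2$.

## 5 Consequences and Examples

We first apply Theorem 1 to the rule (2), then turn to $q<1$, and finally examine where the extracted volume is located.

### 5.1 The Regularization Parameter Under Grid Refinement

**Corollary 1** *Let Assumption 1 hold, and let $f$ have an oblique jump. Let $q=1$, and choose $\mu$ by (2) with a fixed $c>0$. Then the solutions of (1) satisfy*

$$\frac{\|G\|_1}{\|D\|_1}=\frac{1+o(1)}{c\log n}.$$

*Proof* By Proposition 1, $\kappa>0$ and $\|D\|_*\sim\kappa n\log n$. Since $\|D\|_1\sim n^2\|f\|_1$, the parameter $\mu$ is of order $(\log n)/n$. Theorem 1 applies and gives

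$$\frac{\|G\|_1}{\|D\|_1}=\frac{\mu\|G\|_1}{c\|D\|_*}\sim\frac{\kappa n}{c\,\kappa n\log n}.\qquad\square$$

The decay is slow, and the corollary does not conflict with the good results reported in [2] on grids of moderate size. It shows that no fixed $c$ suits all resolutions.

The remedy is to keep $\lambda=n\mu$ fixed when the grid is refined. If $W$ is differentiable at $\lambda$, which excludes at most countably many values, then (8) and the argument for Theorem 1 give $\|G\|_1/n^2\to W'(\lambda)$. This limit is positive when $f$ has an oblique jump, because $W$ is then concave and tends to infinity.

### 5.2 The Case $0<q<1$

Duality is no longer available, and we prove an averaged law for a smaller class of surfaces.

**Assumption 2** There is a finite union $\Gamma$ of compact $C^1$ arcs such that $f$ is bounded on $Q$ and locally Lipschitz on $Q\setminus\Gamma$ with bounded gradient. The entries of $D$ are the values of $f$ at the cell midpoints.

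Such a function has bounded variation [1, Proposition 4.4], and only $O(n)$ cells meet $\Gamma$. Hence Assumption 2 implies Assumption 1.

**Theorem 2** *Let Assumption 2 hold, fix $0<q<1$, and let $n\mu_n\to\infty$ and $\mu_n\to0$. Then the minimum in (1) for $\mu=\mu_n$ equals $(\kappa(f)+o(1))\,n\log(n\mu_n)$. If $G_\mu$ is the glyph component of any global minimizer for the parameter $\mu$, then*

$$\frac1{\log(n\mu_n)}\int_{1/n}^{\mu_n}\frac{\mu\|G_\mu\|_q^q}{qn}\,\frac{d\mu}\mu\to\kappa(f).$$

*Proof* Put $\lambda=n\mu_n/q$ and $\Lambda=\log\lambda$. For large $n$ we have $\lambda\le n$. The objective divided by $n$ is $\|b\|_*+\lambda\|g\|_q^q$.

*Upper bound.* Let $m=\lfloor\lambda\rfloor$ and $u=f\cdot\min\{1,m\operatorname{dist}(\cdot,\Gamma)\}$. The function $u$ is Lipschitz on $Q$. Its gradient is $O(m)$ within distance $1/m$ of $\Gamma$ and $O(1)$ elsewhere. The points within distance $3/m$ of $\Gamma$ have area $O(1/m)$.

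Let $b$ be the step function of the midpoint samples of $u$. For $m\le k\le n$, estimating cell by cell gives

$$\|b-u\|_2^2+\|u-P_kuP_k\|_2^2\le Cm/k^2.$$

By (7), $\sigma_{2k}(b)\le Cm^{1/2}k^{-3/2}$. Since $b$ has rank at most $n$, it follows that $\sum_{k>2m}\sigma_k(b)\le C$. Moreover, $\|b-f\|_2^2\le C/m$, so (6) gives

$$\|b\|_*\le\sum_{k\le2m}\sigma_k(f)+C=(\kappa+o(1))\Lambda.$$

The function $g=d-b$ is bounded and vanishes outside a set of area $O(1/m)$. Thus $\lambda\|g\|_q^q\le C$, which proves the upper bound.

*Lower bound.* Now let $(b,g)$ be a global minimizer. By the upper bound, $\|b\|_*\le C\Lambda$ and $\|g\|_q^q\le C\Lambda/\lambda$. Let $E_1$ be the set of $x$ with $\int|g(x,y)|^q\,dy>\Lambda^2/\lambda$, and define $E_2$ in the same way for the columns. Both sets have measure at most $C/\Lambda$. Put $R=Q\cap(E_1^c\times E_2^c)$ and $\Omega=R\cap\{|g|>1\}$.

Every row and column of $\Omega$ has measure at most $\Lambda^2/\lambda$. By the Schur test, the kernel $\operatorname{sign}(b)\mathbf 1_\Omega$ has operator norm at most $\Lambda^2/\lambda$. Hence $\int_\Omega|b|\le C\Lambda^3/\lambda$. We have $|g|\le|b|+C$ on $\Omega$ and $|g|\le|g|^q$ on $R\setminus\Omega$. Together with $\|d-f\|_1\le C/n$, this gives

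$$\|\mathbf 1_R(f-b)\|_1\le C\Lambda^3/\lambda.$$

Let $m=\lfloor\lambda/\Lambda^3\rfloor$, and let $Y$ be the polar factor of $f_m$. Then $\|Y\|_\infty\le m$ and $\operatorname{rank}Y\le m$. Restriction to the product set $R$ does not increase the nuclear norm. Writing $f-\mathbf 1_Rf=\mathbf 1_{E_1}f+\mathbf 1_{E_1^c}f\,\mathbf 1_{E_2}$ in terms of multiplication operators, we obtain

$$\|b\|_*\ge\langle Y,\mathbf 1_Rb\rangle\ge\langle Y,\mathbf 1_Rf\rangle-C\ge\|f_m\|_*-\sum_{k\le m}\big(\sigma_k(\mathbf 1_{E_1}f)+\sigma_k(f\,\mathbf 1_{E_2})\big)-C.$$

As in (12),

$$k\|\mathbf 1_{E_1}(f-fP_k)\|_2^2\le C\int_{E_1}\operatorname{Var}f(x,\cdot)\,dx=o(1)$$

uniformly in $k$. Also $\|\mathbf 1_{E_1}f\|_2=o(1)$. By (7), $\sup_kk\sigma_k(\mathbf 1_{E_1}f)=o(1)$, and the same holds for $f\,\mathbf 1_{E_2}$. Proposition 1(i) now yields $\|b\|_*\ge(\kappa-o(1))\Lambda$. This proves the first statement.

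The minimum in (1) is a concave function of $\mu$, and its derivative equals $\|G_\mu\|_q^q/q$ outside a countable set. At $\mu=1/n$ the minimum is $O(n)$, as the splitting $G=D$ shows. Integration gives the second statement. □

If $f$ also has an oblique jump and $\mu$ is chosen by (2), then $n\mu$ is of order $\log n$. The first statement of Theorem 2 then shows that global minimizers satisfy

$$\frac{\|G\|_q^q}{\|D\|_q^q}=O\Big(\frac{\log\log n}{\log n}\Big).$$

Lowering $q$ therefore does not prevent the loss of the glyph under refinement.

### 5.3 An Example with Spurious Features

One might expect the volume in Theorem 1 to collect along the edges of $f$. This is false in general.

**Proposition 3** *There are a piecewise constant surface $f$, supported on three triangles, and a square $Q_0\subset Q$ at positive distance from them with the following property. For $q=1$ and samples and parameters as in Theorem 1, all solutions of (1) satisfy*

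$$\liminf_{n\to\infty}\frac{\int_{Q_0}|g|}{\int_Q|g|}>0.$$

*Proof* Let $L\ge2$ be an integer, and put

$$I_1=\big(0,\tfrac12\big),\qquad I_2=\big(\tfrac34,\tfrac34+\tfrac1{2L^2}\big),\qquad Q_0=I_2\times I_2,\qquad w_{ij}=\sqrt{|I_i||I_j|}.$$

Then $w_{11}=Lw_{12}=L^2w_{22}$. We identify a $2\times2$ array $(X_{ij})$ of kernels on $Q$ with the kernel that equals $w_{ij}^{-1}X_{ij}$, rescaled to $I_i\times I_j$, and vanishes elsewhere. This preserves inner products and singular values. The block $(i,j)$ then has $L^1$-norm $w_{ij}\|X_{ij}\|_1$ and $L^\infty$-norm $\|X_{ij}\|_\infty/w_{ij}$.

With the Volterra kernel $T$ of Remark 2, let

$$f=A\otimes T,\qquad A=\begin{pmatrix}1&1\\1&0\end{pmatrix},\quad A'=\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad A''=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

These three matrices have nuclear norms $\sqrt5$, $2$, and $1$. In this proof, all terms $O(1)$ are bounded independently of $L$.

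Put $T_k=P_kTP_k$. Then $\|T-T_k\|_1=1/(2k)$, and $\|T_k\|_*=\pi^{-1}\log k+O(1)$ by (6). Consider

$$\Delta_k=T_{Lk}-T_k,\qquad\tilde\Delta_k=(P_{Lk}-P_k)T(P_{Lk}-P_k).$$

They are direct sums of $k$ copies of $\Delta_1/k$ and $\tilde\Delta_1/k$, respectively. Both $\Delta_1$ and $\tilde\Delta_1$ differ from $T_L$ by an operator of rank at most two and norm $O(1)$. Hence $\Delta_k$ and $\tilde\Delta_k$ have nuclear norm $\pi^{-1}\log L+O(1)$.

Let $\lambda=n\mu$ be large, and put $m=\lfloor\lambda w_{22}\rfloor$. The kernel

$$u=A\otimes T_m+A'\otimes\Delta_m+A''\otimes\Delta_{Lm}$$

has the blocks $T_{L^2m}$, $T_{Lm}$, $T_{Lm}$, and $\Delta_m$. Thus $\lambda\|f-u\|_1\le5$, and

$$W(\lambda)\le\|u\|_*+5\le\pi^{-1}\big(\sqrt5\log m+3\log L\big)+O(1). \tag{17}$$

Let $U$, $Y'$, and $Y''$ be the polar factors of $A$, $T_{Lm}$, and $\tilde\Delta_{Lm}$, and put $Y=U\otimes Y'+A''\otimes Y''$. The two terms have orthogonal row spaces and orthogonal column spaces, so $\|Y\|\le1$. By (4), the $(1,1)$ kernel of this array is bounded by $L^2m$, and the other three by $Lm$. Hence $|Y|\le\lambda$ outside $Q_0$ and $|Y|\le L\lambda$ on $Q_0$. Moreover,

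$$\langle Y,f\rangle=\pi^{-1}\big(\sqrt5\log(Lm)+\log L\big)+O(1). \tag{18}$$

For a solution of (1) and fixed $L$, Assumption 1 and (8) give

$$\langle Y,f\rangle=\langle Y,b+g\rangle+o(1)\le W(\lambda)+L\lambda\int_{Q_0}|g|+o(1).$$

Combining this with (17) and (18), we arrive at

$$L\liminf_{n\to\infty}\lambda\int_{Q_0}|g|\ge\frac{\sqrt5-2}{\pi}\log L-O(1).$$

Fix $L$ so large that the right-hand side is positive. By Theorem 1, $\lambda\int_Q|g|$ tends to the finite number $\kappa(f)$, and the proposition follows. □

## 6 Conclusion

For $q=1$ and a bounded surface of bounded variation, the volume extracted by the LRS model is $(\kappa(f)+o(1))/(n\mu)$ whenever $n\mu\to\infty$ and $\mu\to0$. To leading order it depends only on the oblique walls of the engraving, although part of it may be placed away from them. When such walls are present, the rule (2) drifts into this range as the grid is refined, while keeping $n\mu$ fixed avoids the drift.

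For $0<q<1$ we have obtained the same constant only for piecewise Lipschitz surfaces, for global minimizers, and in logarithmic mean. Whether the limit then holds without averaging remains open.
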